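# Convergence of the Haar Algorithm for Hammerstein System Identification: a Short Proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper gives a short proof of Hasiewicz's theorems on the Haar estimate of the non-linearity in a Hammerstein system. The input is i.i.d., the output of the static element has finite variance, and the dynamics are absolutely summable. The noise is independent of the input and is a zero-mean, finite-variance white noise, possibly passed through an absolutely summable filter. With a suitably growing scale, the estimate converges in probability to the scaled and shifted non-linearity at each point where the input density is positive and both the density and the non-linearity are continuous. If the non-linearity is also Lipschitz at that point, the scale $[\frac13\log_2N]$ gives an error of order $N^{-1/3}$ in probability. Both results follow from one finite-sample inequality, whose proof uses only orthogonality, the triangle inequality and a single application of Markov's inequality.

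KEY WORDS: Hammerstein system; non-parametric identification; Haar approximation; rate of convergence

## 1. INTRODUCTION

This paper concerns the algorithm proposed by Hasiewicz¹ for recovering the static characteristic of a Hammerstein system. The main results of Reference 1 are pointwise convergence of the algorithm and its rate (Theorems 1 and 2 there). We prove both in full, under somewhat weaker assumptions.

The regression approach to the problem is due to Greblicki and Pawlak,² whose monograph³ covers its later development. The difficulty is that the dynamics make the outputs dependent, and the treatments known to us meet it by calculating covariances between weighted outputs. The proof in Reference 1 has four parts:

1. the biases of the numerator and denominator of the estimate are examined;
2. the diagonal terms of the two variances are bounded;
3. the covariances are bounded, by a long calculation of which only the outcome is printed, and are summed separately for white and coloured noise;
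4. a lemma on ratio estimates, quoted from elsewhere, transfers the rates to the quotient.

We replace these by two observations. First, if the sum over time is taken *with the lag in the impulse response held fixed*, its terms are orthogonal. The lags can then be added by the triangle inequality, so no covariance of outputs is calculated. Second, the estimate is an average of outputs whose inputs lie in one short interval. Its systematic error is therefore at most the oscillation of the scaled characteristic on that interval, and its random error is controlled by one scalar inequality. The numerator and denominator need no separate analysis.

The underlying devices are classical. Splitting a dependent sum into sums of orthogonal terms and adding their norms is the idea of the projection method of Hannan⁴ and McLeish;⁵ see also Theorem 1 of Wu.⁶ Here no projections are needed, because the system equation already supplies the splitting. Dividing the error of a local average into an oscillation part and a noise part is standard for independent data,⁷ and rewriting an inequality for a ratio as a linear one is familiar from Fieller's method.⁸ Our contribution is the proof obtained by combining them. It relies on no result from these references.

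Sections 2 and 3 describe the system and the algorithm. Section 4 derives the finite-sample inequality and convergence, and Section 5 gives the rate. Section 6 contains final remarks. The orthogonality argument is in the Appendix.

## 2. THE HAMMERSTEIN SYSTEM

The system is described, for all integers $k$, by

$$y_k=\sum_{p=0}^{\infty}\lambda_pR(x_{k-p})+z_k,\qquad z_k=\sum_{p=0}^{\infty}\omega_p\varepsilon_{k-p}. \tag{2.1}$$

We assume that:

(*a*) the inputs $x_k$ are i.i.d. with a density $f$, and $R$ is a Borel function with $ER^2(x_0)<\infty$;

(*b*) the $\varepsilon_k$ are uncorrelated, with zero mean and common finite variance $\sigma_\varepsilon^2$, and the process $\{\varepsilon_k\}$ is independent of $\{x_k\}$;

(*c*) $\sum_p|\lambda_p|<\infty$ and $\sum_p|\omega_p|<\infty$.

White noise is the case $\omega_0=1$, $\omega_p=0$ for $p\ge1$. The assumptions of Reference 1 imply (*a*)–(*c*). In particular, the conditions $Ex_0^2<\infty$ and $|R(x)|\le a_1|x|+a_2$ imposed there give $ER^2(x_0)<\infty$. We write $\|X\|=(EX^2)^{1/2}$. The series in (2.1) converge absolutely in this norm.

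Fix an integer shift $d\ge0$ with $c=\lambda_d\neq0$, for example the delay of the system. The function to be recovered is

$$\mu(x)=cR(x)+ER(x_0)\sum_{p\ne d}\lambda_p .$$

The theorems of Reference 1 assume $ER(x_0)=0$, and then $\mu=cR$.

Let $u_k=R(x_k)-ER(x_k)$ and $\sigma_u=\|u_0\|$. As in Section 4 of Reference 1, we separate the term $p=d$ in (2.1) and obtain

$$y_{k+d}=\mu(x_k)+\xi_k,\qquad \xi_k=\sum_{p\ne d}\lambda_pu_{k+d-p}+\sum_{p\ge0}\omega_p\varepsilon_{k+d-p}. \tag{2.2}$$

The disturbance $\xi_k$ will enter our bounds only through the finite constant

$$K=\sigma_u\sum_{p\ne d}|\lambda_p|+\sigma_\varepsilon\sum_{p\ge0}|\omega_p| .$$

## 3. IDENTIFICATION ALGORITHM

Let $\varphi_{mn}$ equal $2^{m/2}$ on $[n/2^m,(n+1)/2^m)$ and zero elsewhere. The Haar estimate at scale $m$, based on the data $(x_k,y_{k+d})$, $k=1,\dots,N$, is

$$R_N(x;m)=\frac{\sum_n a_{mn,N}\,\varphi_{mn}(x)}{\sum_n b_{mn,N}\,\varphi_{mn}(x)},$$

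where

$$a_{mn,N}=\frac1N\sum_{k=1}^Ny_{k+d}\,\varphi_{mn}(x_k),\qquad b_{mn,N}=\frac1N\sum_{k=1}^N\varphi_{mn}(x_k).$$

Fix $x$ and let $A$ be the interval $[n/2^m,(n+1)/2^m)$ that contains it. Let $J_k$ be the indicator of the event $\{x_k\in A\}$, and put $S=\sum_{k=1}^NJ_k$. Only one $\varphi_{mn}$ is non-zero at $x$, so

$$R_N(x;m)=\frac1S\sum_{k=1}^NJ_k\,y_{k+d}. \tag{3.1}$$

When $S=0$ the estimate may be given any value.

## 4. CONVERGENCE OF THE ALGORITHM

Put

$$q=P\{x_0\in A\},\qquad \delta=\sup_{v\in A}|\mu(v)-\mu(x)|,\qquad T=\sum_{k=1}^NJ_k\xi_k ,$$

and suppose that $q>0$ and $\delta<\infty$. We have

$$\|S-Nq\|\le\sqrt{Nq},\qquad \|T\|\le K\sqrt{Nq}. \tag{4.1}$$

The first bound holds because $S$ is binomial, with mean $Nq$ and variance $Nq(1-q)$. The second is proved in the Appendix.

Let $t>0$. If $|T|<tS$, then $S>0$, and (2.2) and (3.1) give

$$|R_N(x;m)-\mu(x)|\le\delta+|T|/S<\delta+t .$$

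The opposite event, $|T|\ge tS$, can be written as

$$|T|+t(Nq-S)\ge tNq .$$

By (4.1), the left-hand side has norm at most $(K+t)\sqrt{Nq}$. Markov's inequality for its square yields

$$P\{|R_N(x;m)-\mu(x)|\ge\delta+t\}\le\frac{(1+K/t)^2}{Nq}. \tag{4.2}$$

Each of the two theorems now follows by a choice of $t$.

**Theorem 1**

*Let (a)–(c) hold, and let $m=m(N)$ satisfy $m\to\infty$ and $2^m/N\to0$. If $R$ and $f$ are continuous at $x$ and $f(x)>0$, then*

$$R_N(x;m)\to\mu(x)\quad\text{in probability as }N\to\infty .$$

*Proof:* Fix $\eta>0$. The interval $A$ contains $x$ and has length $2^{-m}\to0$. By continuity, for all large $N$ we have $\delta\le\eta/2$ and

$$q\ge2^{-m}f(x)/2 . \tag{4.3}$$

Taking $t=\eta/2$ in (4.2), we get

$$P\{|R_N(x;m)-\mu(x)|\ge\eta\}\le\frac{2(1+2K/\eta)^2}{f(x)}\cdot\frac{2^m}{N}, \tag{4.4}$$

which tends to zero. □

## 5. RATE OF CONVERGENCE

Suppose now that, for some constant $L$ and all $v$ in a neighbourhood of $x$,

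$$|R(v)-R(x)|\le L|v-x| . \tag{5.1}$$

We use the scale selected in Reference 1,

$$m=\left[\tfrac13\log_2N\right], \tag{5.2}$$

where the brackets denote the integer part. Thus $\frac12N^{1/3}<2^m\le N^{1/3}$. As in Reference 1, the statement $\zeta_N=O(a_N)$ *in probability* means that $\gamma_N\zeta_N/a_N\to0$ in probability whenever the numbers $\gamma_N$ tend to zero.

**Theorem 2**

*Let (a)–(c), (5.1) and (5.2) hold, and let $f$ be continuous and positive at $x$. Then*

$$|R_N(x;m)-\mu(x)|=O(N^{-1/3})\quad\text{in probability}, \tag{5.3}$$

*and for every $\eta>0$*

$$P\{|R_N(x;m)-\mu(x)|\ge\eta\}=O(N^{-2/3}). \tag{5.4}$$

*In particular, if the relative error is defined, that is if $\mu(x)\ne0$, then for every $\epsilon>0$*

$$P\{|R_N(x;m)-\mu(x)|>\epsilon|\mu(x)|\}=O(N^{-2/3}). \tag{5.5}$$

*Proof:* Since $2^m/N\le N^{-2/3}$, inequality (4.4) gives (5.4). The choice $\eta=\epsilon|\mu(x)|$ gives (5.5).

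For large $N$, (5.1) and (4.3) give $\delta\le2|c|LN^{-1/3}$ and $Nq\ge f(x)N^{2/3}/2$. Taking $t=sN^{-1/3}$ in (4.2), with $s>0$, we obtain

$$P\{N^{1/3}|R_N(x;m)-\mu(x)|\ge2|c|L+s\}\le\frac{2}{f(x)}\left(N^{-1/3}+\frac Ks\right)^2 .$$

If $\gamma_N\to0$ and $\eta>0$, then $|\gamma_N|(2|c|L+s)\le\eta$ for large $N$. Hence

$$\limsup_{N\to\infty}P\{|\gamma_N|N^{1/3}|R_N(x;m)-\mu(x)|>\eta\}\le\frac{2K^2}{f(x)s^2}.$$

Letting $s\to\infty$ proves (5.3). □

For $ER(x_0)=0$, statements (5.5) and (5.3) are (6.11) and (6.12) of Reference 1. The condition $\mu(x)\neq0$ is implicit there, since (6.11) is stated for the error divided by $|cR(x)|$. It cannot be dropped. For example, with non-degenerate Gaussian white noise the estimate is almost surely non-zero on $\{S>0\}$, so if $\mu(x)=0$ the probability in (5.5) is at least $1-(1-q)^N$, which tends to one. Statements (5.3) and (5.4) hold at the zeros of $\mu$ as well.

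## 6. CONCLUDING REMARKS

Both theorems of Reference 1 have been obtained from inequality (4.2). The argument has the following further advantages.

1. White noise, coloured noise and delay are treated together, and the condition $ER(x_0)=0$ is unnecessary.

2. The density is used only in (4.3). It need not be bounded, square integrable or Lipschitz. A rate independent of the smoothness of the density was obtained earlier, for a semi-recursive Haar algorithm, by Śliwiński, Hasiewicz and Wachel.⁹

3. The only global condition on $R$ is $ER^2(x_0)<\infty$. It replaces the linear growth bound of Reference 1 and the boundedness assumed there for the rate.

It also has two limitations.

1. The triangle inequality ignores cancellation between lags, so we do not claim that the constant in (4.2) is the best possible.

2. As in Reference 1, the proof uses independence of the inputs.

## APPENDIX

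*Proof of the Bound $\|T\|\le K\sqrt{Nq}$*

For an integer lag $j$, put

$$U_j=\sum_{k=1}^NJ_ku_{k+j},\qquad V_j=\sum_{k=1}^NJ_k\varepsilon_{k+j}.$$

Let $j\ne0$ and $k<l$, and consider the product $J_kJ_l\,u_{k+j}u_{l+j}$. Each factor is a function of the input with the same index. If $j>0$, the index $l+j$ is strictly larger than the other three. If $j<0$, the index $k+j$ is strictly smaller than the other three. In either case one zero-mean factor $u$ is independent of the integrable product of the remaining factors, so the whole product has mean zero.

The terms of $U_j$ are therefore orthogonal. Each has second moment $q\sigma_u^2$, because $J_k$ and $u_{k+j}$ are independent. Hence

$$\|U_j\|=\sigma_u\sqrt{Nq}\qquad(j\ne0).$$

By (*b*), for every $j$,

$$E[J_kJ_l\,\varepsilon_{k+j}\varepsilon_{l+j}]=E[J_kJ_l]\,E[\varepsilon_{k+j}\varepsilon_{l+j}].$$

This is zero for $k\ne l$ and $q\sigma_\varepsilon^2$ for $k=l$, so $\|V_j\|=\sigma_\varepsilon\sqrt{Nq}$.

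Finally, insert (2.2) into the definition of $T$ and exchange the finite sum over $k$ with the norm-convergent sums over $p$. The triangle inequality gives

$$\|T\|=\Big\|\sum_{p\ne d}\lambda_pU_{d-p}+\sum_{p\ge0}\omega_pV_{d-p}\Big\|\le\Big(\sigma_u\sum_{p\ne d}|\lambda_p|+\sigma_\varepsilon\sum_{p\ge0}|\omega_p|\Big)\sqrt{Nq}=K\sqrt{Nq}.\qquad\square$$
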